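# Wasserstein Oracle Inequalities for Distributional Temporal Difference Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely distributional temporal difference (TD) learning with linear features can approach the true return distribution in the 1-Wasserstein metric, given independent on-policy transitions. The benchmark is the error $\mathrm{opt}$ of the best linear model. We first show that the fixed point computed by linear-categorical algorithms satisfies no oracle inequality. With fixed features and discount factor $\gamma$, its error can be nearly $\mathrm{opt}^{1/2}$, and its negative mass on $K+1$ atoms can be nearly $K^{1/2}$. Both exponents are sharp, and enforcing validity does not restore an oracle inequality. We then prove that the optimal approximation factor over all estimators is exactly $2/(1-\gamma)$, whereas $(1-\gamma^2)^{-1/2}$ suffices for the value function. Finally, we give a one-pass polynomial-time algorithm that outputs valid distributions and satisfies a Wasserstein oracle inequality at the root-$n$ rate. Its factor grows with the dimension, which we prove unavoidable for efficient statistical query algorithms. Under misspecification, the return distribution is therefore harder to learn than its expectation, both statistically and for efficient statistical query algorithms.

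**Keywords:** distributional reinforcement learning, temporal difference learning, linear function approximation, Wasserstein distance, oracle inequality

## 1 Introduction

Distributional policy evaluation (DPE) asks for the whole law of the discounted return of a policy [2, 3]. Its standard metric is the 1-Wasserstein distance, which controls the error in the mean and makes the distributional Bellman operator a contraction. In tabular problems, DPE in this metric needs essentially no more samples than value estimation [18, 20].

Peng et al. [17] and Jin et al. [15] asked whether this remains true under function approximation. For linear features, their algorithms Linear-CTD and VrFLCTD approach the *linear-categorical TD fixed point* at rates that match those known for linear TD learning.

For value functions, reaching the TD fixed point is useful because of a second theorem: the fixed point is within a bounded factor of the best linear approximation [22]. For return distributions, such an oracle inequality is known only when the approximation error is measured in the Cramér distance [15, 17]. The algorithms project in that distance, and a Wasserstein projection cannot simply replace it, because sample gradients of the Wasserstein loss are biased [4]. The fixed point may also be a signed measure. Jin et al. leave open why this happens and how to remedy it, and suggest constrained stochastic approximation.

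This paper develops the missing approximation theory, in the same metric and the same generative observation model. The convergence theorems of [15, 17] are unaffected. However, the comparison between distributions and expectations comes out differently when the target is the true return distribution.

### 1.1 Contributions

Let $H=(1-\gamma)^{-1}$, and let $\lambda$ be the smallest eigenvalue of the feature covariance.

- We determine the worst-case exponents of the Wasserstein error and of the negative mass of the TD fixed point, and trace both to one mechanism. Its approximation ratio stays unbounded under a final projection and under validity constraints (Theorem 1).
- We prove that the optimal approximation factor is exactly $2H$ (Theorems 2 and 3). For value functions it is at most $\sqrt H$.
- We propose a polynomial-time algorithm, W-LCTD, with valid outputs and error
$$O\big(H\lambda^{-1/2}\big)\,\mathrm{opt}+O\big(\sqrt{H^3/(\lambda n)}\big)$$
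up to a lower-order term (Theorem 4). To our knowledge, it is the first efficient TD method with a Wasserstein oracle inequality for general linear features.
- We show that efficient statistical query algorithms cannot attain a dimension-free factor, although they can for value functions (Theorem 5).

### 1.2 Organization

Section 2 gives the setting and related work. Section 3 analyzes the TD fixed point, Section 4 determines the optimal factor, and Section 5 treats efficient algorithms. The proofs are in the appendices.

## 2 Backgrounds

### 2.1 Notation

For functions of a real variable, $\|\cdot\|_p$ is the $L^p$ norm. For vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm. We write $\langle\cdot,\cdot\rangle$ for the $L^2$ or trace inner product. If $g$ has bounded variation, $dg$ is its derivative as a measure. The notation $\tilde O$ hides logarithmic factors.

### 2.2 Preliminaries

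**Observation model.** A fixed policy induces a kernel $\mathcal P(dr,ds'\mid s)$ with rewards in $[0,1]$. The state space $\mathcal S$ is finite, but no upper bound depends on its size. The chain is irreducible with stationary distribution $\mu$. We observe $n$ independent transitions $(s_t,r_t,s_t')$ with $s_t\sim\mu$, so also $s_t'\sim\mu$. This is the generative model setting of [15].

**Distributional policy evaluation.** We identify a family of unit-mass signed measures on $[0,H]$ with its distribution functions $F(s)=F(s,\cdot)$ on $[0,H)$. The family is *valid* if all the measures are nonnegative. The weighted 1-Wasserstein and Cramér distances come from the norms
$$\|F\|_W^2=\mathbb E_{s\sim\mu}\|F(s)\|_1^2,\qquad \|F\|_C^2=\mathbb E_{s\sim\mu}\|F(s)\|_2^2 ,$$
which satisfy $\|F\|_W\le\sqrt H\|F\|_C$.

Put $(D_rf)(x)=f((x-r)/\gamma)$, with $f$ extended by zero, and $b_r=\mathbf 1_{[r+\gamma H,H)}$. The true return distribution $F^\pi$ is the fixed point of
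$$(\mathcal TF)(s)=\mathbb E[D_rF(s')+b_r\mid s].$$
We write $T$ for the linear part of $\mathcal T$.

**Linear-categorical parameterization.** The features $\phi:\mathcal S\to\mathbb R^d$ satisfy $\|\phi(s)\|\le1$ and $\Sigma:=\mathbb E_\mu\phi\phi^\top\succeq\lambda I$. Their span contains the constants, so the fixed offset used in [15] can be absorbed.

Let $\mathcal V$ be the space of functions $\phi(s)^\top\theta(x)$ with $\theta\in L^2$. Let $\mathcal V_K$ be the subspace where $\theta$ is constant on each of $K$ cells of width $\iota=H/K$. Let $\Pi$ be the least-squares projection onto the features, applied at each $x$, and let $\Pi_K$ average over cells.

We denote by $F^{(K)}$ and $F^{(\infty)}$ the fixed points of $\Pi_K\Pi\mathcal T$ and $\Pi\mathcal T$. The former is the limit $\boldsymbol\eta_{\theta^\star}$ of Linear-CTD and VrFLCTD.

**Approximation factors.** Our benchmark allows any number of atoms:
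$$\mathrm{opt}:=\inf_{f\in\mathcal V}\|f-F^\pi\|_W .$$
Fix $\gamma$. A factor $\kappa$ is *achievable* if, for all $d,\lambda,\varepsilon$, some sample size and some estimator guarantee
$$\mathbb E\|\hat F-F^\pi\|_W\le\kappa\,\mathrm{opt}+\varepsilon$$
on every instance with these parameters. The estimator knows $\mathcal S$ and $\phi$.

Since $V^\pi=\int_0^H(1-F^\pi)\,dx$, the best linear value function has $L^2(\mu)$ error at most $\mathrm{opt}$. The fixed point of linear TD is within a factor $(1-\gamma^2)^{-1/2}\le\sqrt H$ of that error [22; 3, Theorem 9.8].

### 2.3 Related Works

**Distributional TD learning.** Linear methods are analyzed through the Cramér geometry in [5, 15, 17]. Quantile methods have Wasserstein guarantees in the tabular case [12]. With function approximation, likelihood methods obtain them under Bellman completeness [26]. Residual minimization uses the energy distance [14] or distances between characteristic functions [10, 13].

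**Oracle inequalities.** Optimal factors for value estimation are studied in [1, 16]. Like [16], our statistical lower bound hides structure in a large state space. Theorem 3 is inspired by the optimal factor 2 for improper density estimation [8].

**Techniques.** The construction for Theorem 1 imitates the Rudin–Shapiro polynomials [21]. W-LCTD builds on the instrumental-variable view of TD [9]. Its instruments are related to expected eligibility traces [25] and minimax weight learning [24], and we find them by Blackwell approachability [6] with a matrix exponential potential [23]. Theorem 5 combines the orthogonality argument of [7] with a Riesz-product device from the theory of $K$-convexity [19].

**Table 1.** Approximation factors with linear features.

| Target and metric | Method | Factor | Polynomial time |
|---|---|---|---|
| Value, $L^2(\mu)$ | Linear TD [22] | $\le\sqrt H$ | yes |
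| Distribution, Cramér | Linear-CTD, VrFLCTD [15, 17] | $\le\sqrt H$ | yes |
| Distribution, Wasserstein | Linear-CTD, VrFLCTD (Theorem 1) | unbounded | yes |
| Distribution, Wasserstein | Optimal (Theorems 2 and 3) | $2H$ | not by statistical queries |
| Distribution, Wasserstein | W-LCTD (Theorem 4) | $\le19H/\sqrt\lambda$ | yes |

## 3 Linear-Categorical TD Learning in the Wasserstein Metric

### 3.1 Upper Bounds

For $F\in\mathcal V_K$ with point masses $p_k(s)$, let $\mathrm{TV}(F)$ be the $L^2(\mu)$ norm of $\sum_k|p_k(s)|$. This sum equals one plus twice the negative mass at $s$.

**Proposition 1.** *On every instance, $\mathrm{TV}(F^{(K)})\le4\sqrt{HK}$ and*
$$\|F^{(K)}-F^\pi\|_W\le\min\Big\{2Hd^{1/4}\mathrm{opt}^{1/2},\;3H\,\mathrm{opt}^{2/3}\,\mathrm{TV}(F^{(K)})^{1/3}\Big\}+\frac{H^{3/2}}{\sqrt K}.$$

### 3.2 Failure of the Oracle Inequality

Jin et al. discuss two remedies for invalid outputs, and we cover both. Take any closed convex set $\mathcal C\subseteq\mathcal V_K$ containing all valid members of $\mathcal V_K$, with Cramér projection $\Pi_{\mathcal C}$. A *repaired fixed point* is the fixed point of $\Pi_{\mathcal C}\mathcal T$, optionally followed by the statewise Cramér projection onto valid categorical distributions.

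**Theorem 1.** *Fix $\gamma\in(0,1)$ and $\delta>0$. There are a finite state space, a feature map and a stationary distribution for which the following hold, with only the kernel $\mathcal P$ varying.*

1. *There are instances with arbitrarily small $\mathrm{opt}>0$ on which $\|F^{(K)}-F^\pi\|_W\ge\mathrm{opt}^{1/2+\delta}$ for all large $K$.*
2. *For every large $K$, some instance has $\mathrm{TV}(F^{(K)})\ge K^{1/2-\delta}$.*
3. *There are instances with arbitrarily small $\mathrm{opt}>0$ on which, for all large $K$, every repaired fixed point has error at least $\mathrm{opt}^{2/3+\delta}$.*

The three statements have a common cause. Rewards move the errors of different states to different places on the return axis. Least squares then mixes these errors with coefficients of both signs, and they cannot cancel because their supports are disjoint.

One step can thus turn a bump into $N$ bumps of relative height about $N^{-1/2}$. This does not increase the Cramér norm, but it multiplies the Wasserstein norm by about $\sqrt N$. Bootstrapping repeats the step.

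## 4 The Optimal Approximation Factor

### 4.1 Lower Bound

**Theorem 2.** *No factor $\kappa<2H$ is achievable.*

The sample size may depend arbitrarily on $\gamma,d,\lambda$ and $\varepsilon$. Beating $2H$ therefore requires a sample size that grows with the state space, whereas $\sqrt H$ is attained for values without such growth. The theorem concerns independent transitions. A long trajectory reveals returns directly and is not covered.

### 4.2 Upper Bound

**Theorem 3.** *An estimator with valid outputs satisfies $\mathbb E\|\hat F-F^\pi\|_W\le2H\,\mathrm{opt}+\varepsilon$ using $\tilde O(dH^8\lambda^{-4}\varepsilon^{-5})$ samples.*

Hence the optimal factor is exactly $2H$. The estimator runs exponential weights over linear models and bootstraps from their statewise barycenter. It takes exponential time, and we have not optimized its sample size.

## 5 Wasserstein-Stable Linear-Categorical TD Learning

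### 5.1 A Polynomial-Time Algorithm

Identify step functions with vectors in $\mathbb R^K$. With $\Phi(s)=I_K\otimes\phi(s)$, the members of $\mathcal V_K$ are $F_\theta(s)=\Phi(s)^\top\theta$, where $\theta=(\theta(k))_k\in\mathbb R^{dK}$. Let $Y(r)$ be the matrix of $\Pi_KD_r$. It has nonnegative entries, column sums $\gamma$, and spectral norm at most $\sqrt\gamma$.

Linear-CTD multiplies the TD error by the instrument $\Phi(s)$. We instead choose instruments from the convex set
$$\mathcal Z=\big\{Z\in\mathbb R^{dK\times K}:\ \|Z\|\le1,\ \ |z|_\star\le1\text{ for each column }z\text{ of }Z\big\},$$
where $|\theta|_\star=\sum_k\|\theta(k)\|$. The column constraint limits the effect of misspecification, and the spectral constraint limits the effect of noise. The properties of $Y(r)$ give
$$\Phi(s)\in\mathcal Z,\qquad \mathcal Z\,Y(r)\subseteq\sqrt\gamma\,\mathcal Z.\tag{1}$$

The instruments are chosen so that the TD matrix approaches a multiple of $J=I_K\otimes\Sigma$. The inverse of $J$ does not move errors between atoms, which removes the mechanism of Theorem 1.

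Let $\Psi(U)=\max_{Z\in\mathcal Z}\langle Z,U\rangle$, and let $\sinh$ act on a matrix through its singular values. To *rectify* a vector is to clip its entries to $[0,1]$ and sort them increasingly [11].

> **Algorithm 1 (W-LCTD).** Set $\beta=\frac{1-\gamma}4$, $\ell=\log(2dKn)$, $\alpha=\frac13\sqrt{\ell/n}$ and $\Lambda_0=0$. For $t=1,\dots,n$:
>
> 1. Let $S_t=\sinh(\alpha\Lambda_{t-1})$.
> 2. Using only $S_t$ and $s_t$, find $Z_t\in\mathcal Z$ with $\langle Z_t,S_t\Phi(s_t)\rangle\ge(1-\beta)\Psi(S_t\Phi(s_t))$.
> 3. Let $A_t=Z_t\big(\Phi(s_t)^\top-Y(r_t)\Phi(s_t')^\top\big)$.
> 4. Let $\Lambda_t=\Lambda_{t-1}+\beta\,\Phi(s_t)\Phi(s_t)^\top-A_t$.
>
> Solve $(\sum_tA_t)\hat\theta=\sum_tZ_t\Pi_Kb_{r_t}$, taking $\hat\theta=0$ if the matrix is singular. Output $\hat F(s)$, the rectification of $F_{\hat\theta}(s)$.

Step 2 is a semidefinite program over a set lying between the Frobenius balls of radii $K^{-1/2}$ and $K^{1/2}$. The required accuracy is reached in $\mathrm{poly}(d,K,\log H)$ arithmetic operations.

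**Theorem 4.** *If $n\ge2^{12}KH^2\ell/\lambda^2$, then the output of W-LCTD is valid and*
$$\mathbb E^{1/2}\|\hat F-F^\pi\|_W^2\le\frac{19H}{\sqrt\lambda}\Big(\mathrm{opt}+\frac HK\Big)+6\sqrt{\frac{H^3}{\lambda n}}.$$

Taking $K=\lceil38H^2/(\varepsilon\sqrt\lambda)\rceil$ gives the sample complexity.

**Corollary 1.** *For $\varepsilon\le H$, W-LCTD attains error $19H\lambda^{-1/2}\mathrm{opt}+\varepsilon$ in polynomial time from*
$$O\Big(\frac{H^3}{\lambda\varepsilon^2}\Big)+\tilde O\Big(\frac{H^4}{\lambda^{5/2}\varepsilon}\Big)$$
*samples.*

Here $K$ is only an internal resolution, since $\mathrm{opt}$ ranges over all support sizes. The leading term has the cubic horizon dependence known from the tabular case. The second term is a burn-in cost that VrFLCTD does not have.

### 5.2 A Computational Lower Bound

For well-conditioned features, $\lambda^{-1/2}$ is of order $\sqrt d$. Some growth with $d$ is necessary for a broad class of efficient methods. A *statistical query* algorithm sees the data only through expectations of functions $h(s,r,s')\in[-1,1]$, each answered within a tolerance $\varsigma$.

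**Theorem 5.** *Fix $\gamma$, $\kappa\ge1$ and an integer $k\ge1$. There are $\varepsilon,c>0$ such that the following holds for all large $d$. Suppose an algorithm makes $M$ queries of tolerance $\varsigma$ and has error at most $\kappa\,\mathrm{opt}+\varepsilon$, with probability at least $2/3$, on every instance of dimension $d$ with $\lambda=1/d$. Then $M/\varsigma^2\ge cd^{k+1}$.*

For value functions, least-squares TD attains a dimension-free factor from $O(d^2)$ queries of inverse-polynomial tolerance.

## 6 Concluding Remarks

We have shown that the Cramér projection can destroy Wasserstein accuracy, determined the best accuracy available to any estimator, and given an efficient remedy. Two questions remain open.

- What is the best factor attainable in polynomial time? Theorem 5 shows that it is unbounded in $d$ for statistical queries, but does not match Theorem 4.
- Can the semidefinite program in W-LCTD be replaced by an update as cheap as that of Linear-CTD, with no burn-in cost?

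## Appendix A Technical Lemmas

**Lemma 1.**

(a) *The operator $T$ has norm at most $\gamma$ in $\|\cdot\|_W$ and at most $\sqrt\gamma$ in $\|\cdot\|_C$. In particular, $\|F-F^\pi\|_W\le H\|\mathcal TF-F\|_W$.*

(b) *The operator $\Pi_K$ is nonexpansive in $L^1$ and $L^2$. A best approximation $f_K\in\mathcal V_K$ satisfies $\|f_K-F^\pi\|_W\le\min\{\mathrm{opt}+\iota,H\}$.*

(c) *Rectification increases the $\|\cdot\|_W$ distance to $F^\pi$ by at most $2\iota$.*

*Proof.* Part (a) follows from $\|D_rf\|_p=\gamma^{1/p}\|f\|_p$, Jensen's inequality and stationarity.

For (b), $\Pi_K$ is a conditional expectation, and monotonicity gives $\|\Pi_KF^\pi(s)-F^\pi(s)\|_1\le\iota$. Compare $f_K$ with $0$ and with $\Pi_Kf$ for $f\in\mathcal V$.

For (c), neither clipping nor exchanging an inverted pair increases the $\ell_1$ distance to the nondecreasing vector $\Pi_KF^\pi(s)$. ∎

**Lemma 2.** *Let $X_t$ be adapted $m\times m$ matrices with $\|X_t\|\le3$ and partial sums $\Lambda_t$. Let $\ell=\log(2mn)\le n$ and $\alpha=\frac13\sqrt{\ell/n}$. If $\langle\sinh(\alpha\Lambda_{t-1}),X_t\rangle$ has nonpositive conditional mean for every $t$, then $\|\Lambda_n\|\le6\sqrt{n\ell}$ with probability at least $1-1/n$.*

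*Proof.* Write $\tilde X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. The upper right block of $e^{\alpha\tilde\Lambda}$ is $\sinh(\alpha\Lambda)$. The Golden–Thompson inequality and $e^x\le1+x+x^2$ on $[-1,1]$ give
$$\operatorname{tr}e^{\alpha\tilde\Lambda_t}\le(1+9\alpha^2)\operatorname{tr}e^{\alpha\tilde\Lambda_{t-1}}+2\alpha\langle\sinh(\alpha\Lambda_{t-1}),X_t\rangle .$$
Thus $\mathbb Ee^{\alpha\|\Lambda_n\|}\le2me^{\ell}$, and Markov's inequality at level $e^{2\ell}$ finishes the proof. ∎

The next lemma builds instances with rare rewards. Let $\mathcal G$ be a finite set of step functions vanishing outside $[0,1)$. Let $\rho$ be uniform on their jump points, and choose $\tau>0$ with $\tau|dg|\le\rho$ for all $g\in\mathcal G$.

Given a transition matrix $P$, functions $g_s\in\mathcal G$ and $q\in(0,1)$, draw the reward at $s$, independently of the next state, from
$$(1-q)\delta_0+q(\rho+\tau\,dg_s).$$
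Let $F^b$ be the return distribution when all $g_s$ are zero. It depends on neither the state nor $P$, so $F^b\in\mathcal V$.

**Lemma 3.** *Let $E$ solve $E=g+D_0PE$. Then $\|F^\pi-F^b-q\tau E\|_W=O(q^2)$, with a constant depending only on $\mathcal G$ and $\gamma$.*

*Proof.* Let $\nu$ be the law of $\gamma$ times a return drawn from $F^b$. Its mean is at most $qH$. The Bellman residual of $F^b+q\tau E$ equals
$$q\tau\big[(g*\nu-g)+(T-D_0P)E\big].$$
We have $\|g_s*\nu-g_s\|_1\le qH\,|dg_s|(\mathbb R)$. Since rewards are nonzero with probability at most $q$, we also have $\|(T-D_0P)E\|_W\le2q\|E\|_W\le2qH\|g\|_W$. Now apply Lemma 1(a). ∎

## Appendix B Proofs in Section 3

### B.1 Proof of Proposition 1

**Discretization and negative mass.** Extend distribution functions by $0$ on the left and $1$ on the right, and put $\Delta_wF(x)=F(x)-F(x-w)$. Norms of such differences are taken over $\mathbb R$.

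Since $\Pi$ fixes constants, it commutes with $\Delta_w$. Moreover $\|\Delta_w\mathcal TF\|_C^2\le\gamma\|\Delta_{w/\gamma}F\|_C^2$. Hence $\Pi\mathcal T$ preserves the property that $\|\Delta_wF\|_C^2\le w$ for all $w>0$. The point mass at zero has this property, so the limit $F^{(\infty)}$ of its iterates does too.

Writing the variance on each cell as a double integral gives
$$\|(I-\Pi_K)F^{(\infty)}\|_C^2\le\iota^{-1}\int_0^\iota\|\Delta_wF^{(\infty)}\|_C^2\,dw\le\iota/2 .$$
Pythagoras' theorem and Lemma 1(a) then yield $\|F^{(K)}-F^{(\infty)}\|_C^2\le\gamma\|F^{(K)}-F^{(\infty)}\|_C^2+\iota/2$, so
$$\|F^{(K)}-F^{(\infty)}\|_C\le\sqrt{H\iota/2}\le H/\sqrt K.\tag{2}$$
Since $\sum_k|p_k(s)|=\iota^{-1}\|\Delta_\iota F^{(K)}(s)\|_1$, we obtain
$$\mathrm{TV}(F^{(K)})\le\iota^{-1}\sqrt{2H}\big(\sqrt\iota+\sqrt{2H\iota}\big)\le4\sqrt{HK}.$$

**The first error bound.** For every $f\in\mathcal V$,
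$$F^{(\infty)}-F^\pi=\Pi T(F^{(\infty)}-F^\pi)-(I-\Pi)(F^\pi-f).\tag{3}$$
Thus $\|F^{(\infty)}-F^\pi\|_C^2\le H\|(I-\Pi)F^\pi\|_C^2$. Also $|\Pi F^\pi(s,x)|\le\|\Sigma^{-1/2}\phi(s)\|$, and the right side has second moment $d$. Therefore
$$\|(I-\Pi)F^\pi\|_C^2=\mathbb E_\mu\langle(I-\Pi)F^\pi,F^\pi-f\rangle\le(1+\sqrt d)\|F^\pi-f\|_W .$$
Together with (2), this proves the first bound.

**The second error bound.** Define
$$\|F\|_{\rm ch}^2=\sup_\omega\mathbb E_\mu\Big|\int_0^H F(s,x)e^{\mathrm i\omega x}dx\Big|^2\le\|F\|_W^2 .$$
In this norm $\Pi$ and $I-\Pi$ are nonexpansive, and $T$ has norm at most $\gamma$. By (3), $\|F^{(\infty)}-F^\pi\|_{\rm ch}\le H\,\mathrm{opt}$.

Let $e=F^{(K)}-F^\pi$, and let $k_w$ be the uniform density on $[0,w]$. Plancherel's theorem and (2) give
$$\|e*k_w\|_C\le H\,\mathrm{opt}/\sqrt w+H/\sqrt K .$$
Bounded variation gives $\|e-e*k_w\|_W\le2w\,\mathrm{TV}(F^{(K)})$. Multiply the first estimate by $\sqrt H$, add the second, and take $w=H(\mathrm{opt}/\mathrm{TV}(F^{(K)}))^{2/3}$. If $\mathrm{opt}=0$, let $w\to0$ instead. ∎

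### B.2 Proof of Theorem 1

We may take $\delta$ small and prove the claims with $14\delta$ in place of $\delta$. Fix $k$ with $\gamma^k\le1/3$, and a power of two $N\ge4$ with $N^{-\delta}\le\gamma^{3/2}/8$. For a large integer $m$, set
$$\sigma=\frac{(\gamma/N)^m}{16H^2},\qquad p=\sigma^{2\delta}.$$
The constants $c,C$ below depend only on $\gamma$ and $\delta$, and asymptotics refer to $m\to\infty$.

**Step 1: an amplifying operator.** Let $\mathsf W$ be the symmetric Sylvester–Hadamard matrix of order $N$, scaled to be orthogonal. Then $Q=(I+\mathsf W)/2$ is an orthogonal projection, with $|Q_{ij}|\ge1/(2\sqrt N)$ and $(Q\mathbf 1)_i\ge1/2$.

Take offsets $r_{l,i}\in[0,1/(2H)]$ indexed by $(l,i)\in\mathbb Z_k\times[N]$. With $U$ uniform on $[0,1]$, define on families of complex functions
$$(\mathcal Ae)_{l,i}=\sum_jQ_{ij}\,\mathbb E_UD_{r_{l,j}+\sigma U}\,e_{l+1,j}.$$
This operator is a contraction in $L^2$ and preserves support in $[0,1]$. For $\zeta\in\mathbb C$ with $|\zeta|=1/4$, put
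$$\mathcal E[h]=\sum_{t\ge0}\zeta^t\mathcal A^t(h\,Q\mathbf 1),\qquad h_0=\mathbf 1_{[0,\sigma)},\qquad e=\mathcal E[h_0].$$
We claim that the offsets and $\zeta$ can be chosen so that
$$\|e_{0,1}\|_1\ge c\,\sigma^{1/2+\delta}.\tag{4}$$

The component $(0,1)$ of $\mathcal A^m(h_0Q\mathbf 1)$ is a sum over words $w\in[N]^m$. The term of $w$ has $L^1$ norm at least $\frac12(2\sqrt N)^{-m}\gamma^m\sigma$. It is supported in $x_w+[0,H\sigma]$, where $x_w=\sum_{t<m}\gamma^tr_{t,w_t}$.

Draw the offsets independently and uniformly. If $w$ and $w'$ first differ at $t$, the coefficient of $r_{t,w_t}$ in $x_w-x_{w'}$ is at least
$$\gamma^t\Big(1-\frac{\gamma^k}{1-\gamma^k}\Big)\ge\frac{\gamma^m}2 .$$
Hence $\mathbb P(|x_w-x_{w'}|\le H\sigma)\le8H^2\sigma\gamma^{-m}=N^{-m}/2$. For some choice of offsets, at least half of the terms therefore have supports meeting no other term's support. The component then has $L^1$ norm at least $\frac\sigma4(\gamma\sqrt N/2)^m$.

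By Cauchy's coefficient estimate on the circle $|\zeta|=1/4$, some $\zeta$ satisfies
$$\|e_{0,1}\|_1\ge4^{-m}\,\frac\sigma4\Big(\frac{\gamma\sqrt N}2\Big)^m=\frac{\sqrt\sigma}{16H}\Big(\frac{\gamma^{3/2}}8\Big)^m .$$
This proves (4).

We also have $\|e_{l,i}\|_2\le C\sqrt\sigma$. Averaging a function $f$ over the shift $\sigma U$ produces variation at most $2\|f\|_1/\sigma$. Since $e=h_0Q\mathbf 1+\zeta\mathcal Ae$, it follows that
$$V:=\sum_{l,i}|de_{l,i}|(\mathbb R)\le C\sigma^{-1/2}.$$

**Step 2: the instance.** The states are a resting state $\bot$ and active states $(l,i,z)$ with $z\in\{\pm1,\pm\mathrm i\}$. Fix $\tau\in(0,1/4]$ and define the probability measure
$$\rho=\tfrac14(\delta_0+\delta_\sigma)+\tfrac1{2V}\textstyle\sum_{l,i}|de_{l,i}| .$$
Let $\chi$ be a random fourth root of unity, independent of $U$, with $(1-p)\mathbb E\chi=\zeta$. It exists when $p\le1/2$. The dynamics are as follows.

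- State $\bot$ pays zero. It moves to a uniform active state with probability $p$ and otherwise stays.
- With probability $p$, state $(l,i,z)$ moves to $\bot$ with reward law $\rho+\tau\operatorname{Re}(z)(\delta_0-\delta_\sigma)$.
- Otherwise it moves to $(l+1,i,z\chi)$ with reward $r_{l,i}+\sigma U$.

The stationary law gives mass $1/2$ to $\bot$ and is uniform elsewhere. The features span $\mathbf 1_\bot$, the indicators of the pairs $(l,i)$, and all functions $\operatorname{Re}(z\,u_{l,i})$ with each $u_l$ in the complex range of $Q$. These last functions are zero at $\bot$. The states, features and stationary law do not depend on $m$.

Let $F^b$ be the return distribution for $\tau=0$. It does not depend on $z$, so it is a valid member of $\mathcal V$. Let $\nu$ be the law of $\gamma$ times the return from $\bot$ for $\tau=0$. Then
$$\mathcal TF^b-F^b=p\tau\operatorname{Re}(z)\,h_0*\nu,$$
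and Lemma 1(a) gives
$$\mathrm{opt}\le\|F^b-F^\pi\|_W\le Hp\tau\sigma.\tag{5}$$

For any complex family $u$, the projection $\Pi$ maps $\operatorname{Re}(zu)$ to $\operatorname{Re}(zQu)$, and $\Pi T$ maps it to $\operatorname{Re}(z\zeta\mathcal Au)$. Therefore
$$F^{(\infty)}=F^b+p\tau\operatorname{Re}\big(z\,\mathcal E[h_0*\nu]\big).$$

**Step 3: convolution with $\nu$ is negligible.** The return from $\bot$ exceeds $\sigma^3$ only if the chain leaves within $C\log(1/\sigma)$ steps. This has probability at most $Cp\log(1/\sigma)$. Also $\|u(\cdot-x)-u\|_2\le|du|(\mathbb R)\sqrt x$. For $u=h_0$ or $u=e_{l,i}$, we get
$$\|u*\nu-u\|_2\le C\sigma^{-1/2}\sigma^{3/2}+Cp\log(1/\sigma)\sqrt\sigma=o(\sigma^{1/2+\delta}).$$

Put $G=F^b+p\tau\operatorname{Re}(z\,e*\nu)\in\mathcal V$ and $a=p\tau\sigma^{1/2+\delta}=\tau\sigma^{1/2+3\delta}$. Since $\mathcal E$ is bounded in $L^2$, (4) and (5) yield
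$$\|F^{(\infty)}-G\|_C=o(a),\qquad\|G-F^\pi\|_W\ge ca.\tag{6}$$
In particular $F^{(\infty)}\ne F^\pi$, so $\mathrm{opt}>0$ by Section B.1.

**Step 4: parts 1 and 2.** Take $\tau=1/4$. By (2), (5) and (6), every $K\ge\sigma^{-1-7\delta}$ has
$$\|F^{(K)}-F^\pi\|_W\ge c\sigma^{1/2+3\delta},\qquad\mathrm{opt}\le H\sigma .$$
This proves part 1. For these $K$, the second bound of Proposition 1 forces $\mathrm{TV}(F^{(K)})\ge c\sigma^{-1/2+9\delta}$. Given a large $K$, choose the largest $m$ with $\sigma^{-1-7\delta}\le K$. This proves part 2.

**Step 5: part 3.** Take $\tau=c\sqrt\sigma\le1/(2V)$, so that $\tau|de_{l,i}|\le\rho$. At each active state, the measure of $F^b$ dominates $p\,\rho*\nu$. Hence $G$ is valid, and $\Pi_KG\in\mathcal C$.

Let $F_{\mathcal C}$ be the fixed point of $\Pi_{\mathcal C}\mathcal T=\Pi_{\mathcal C}\Pi\mathcal T$. Nonexpansiveness gives
$$\|F_{\mathcal C}-F^{(\infty)}\|_C\le\sqrt\gamma\,\|F_{\mathcal C}-F^{(\infty)}\|_C+\|\Pi_KG-F^{(\infty)}\|_C .$$
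Since $\Pi_KG\to G$ as $K\to\infty$, (6) shows that $\|F_{\mathcal C}-\Pi_KG\|_C=o(a)$ for all sufficiently large $K$. The final projection cannot increase this distance.

Every repaired fixed point thus has error at least $ca\ge c'\sigma^{1+3\delta}$, while $\mathrm{opt}\le C\sigma^{3/2}$ by (5). ∎

## Appendix C Proofs in Section 4

### C.1 Proof of Theorem 2

**The chain.** Fix integers $m,L\ge2$, a multiple $N$ of $m$, and a coloring $c:[N]\to[m]$ with classes of equal size. A state is $(y,j_1,\dots,j_L)\in[N]\times[m]^L$, and we write $j_0=c(y)$.

The next state is $(y',j_2,\dots,j_{L+1})$, where $y'$ is uniform on $c^{-1}(j_1)$ and $j_{L+1}$ is uniform on $[m]$. The stationary law is uniform. The features span the constants and the indicators $\mathbf 1\{j_t=j\}$ for $1\le t\le L$. Thus $d$ and $\lambda$ do not depend on $N$ or $c$.

**Two reward models.** Let $u_1,\dots,u_m$ be the indicators of a partition of $[\gamma,1)$ into intervals of length $w=(1-\gamma)/m$, and let $\bar u$ be their average. Apply Lemma 3 to
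$$g^1_s=u_{j_0}-D_0u_{j_1},\qquad g^0_s=\bar u-D_0u_{j_1},$$
with a common set $\mathcal G$. Substitution verifies the solutions
$$E^1=u_{j_0},\qquad E^0=\bar u-\sum_{t=1}^LD_0^t(u_{j_t}-\bar u).$$

Put $G^a=F^b+q\tau E^a$ for $a\in\{0,1\}$. Then $G^0$ belongs to $\mathcal V$ and does not depend on $c$. So $\mathrm{opt}=O(q^2)$ in model 0. Comparison with $F^b$ gives $\mathrm{opt}\le q\tau w+O(q^2)$ in model 1.

The terms of $E^1-E^0=\sum_{t=0}^LD_0^t(u_{j_t}-\bar u)$ have the disjoint supports $[\gamma^{t+1},\gamma^t)$. Hence
$$\|G^1-G^0\|_W=2q\tau w\,(1-1/m)(1-\gamma^{L+1})H.\tag{7}$$

**Indistinguishability.** Draw $c$ uniformly. Generate each sample by first drawing $j_0,\dots,j_{L+1}$ and the reward, and then drawing the labels $y,y'$ from their color classes.

The law of $(j_1,\dots,j_{L+1},r)$ is the same in both models, because $g^0$ is the average of $g^1$ over $j_0$.

Given all colors and rewards, the $2n$ labels are distinct except with probability $2n^2m/N$. After averaging over $c$, their law is invariant under permutations of $[N]$. So when distinct, they form a uniform tuple of distinct labels. The two mixtures of data laws are therefore within total variation distance $4n^2m/N$.

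**Conclusion.** Suppose $\kappa$ is achievable, and take $\varepsilon=q^2$ and the corresponding $n$. We may clip the estimator to $[0,1]$.

In mixture 0, $\mathbb E\|\hat F-G^0\|_W=O(q^2)$. For large $N$, the same therefore holds in mixture 1. In mixture 1 we also have $\mathbb E\|\hat F-G^1\|_W\le\kappa q\tau w+O(q^2)$. Comparing with (7) and letting $q\to0$ gives
$$\kappa\ge2(1-1/m)(1-\gamma^{L+1})H .$$
Finally let $m,L\to\infty$. ∎

### C.2 Proof of Theorem 3

**A finite class.** Since $\lambda\|v\|\le\mathbb E|\phi^\top v|$ and $\|f_K\|_W\le2H$, the parameter of $f_K$ satisfies $\iota|\theta|_\star\le R:=2H/\lambda$. Let $\mathcal N\subset\mathcal V_K$ be an $\iota$-net of this ball in the norm $\iota|\cdot|_\star$, with $\log|\mathcal N|\le dK\log(6K/\lambda)$. It contains some $f^\circ$ with
$$\|f^\circ-F^\pi\|_W\le\varepsilon_0:=\mathrm{opt}+2\iota .$$

**The estimator.** Start with uniform weights $w_1$ on $\mathcal N$. At time $t$, for each state $s$, let the step function $F_t(s)$ minimize
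$$u\mapsto\sum_fw_t(f)\,\|f(s)-u\|_1^2 .$$
Comparison with $u=0$ shows $\|F_t(s)\|_1\le2R$. The subgradient optimality condition provides step functions $g_{t,f}(s)$ such that $\sum_fw_t(f)g_{t,f}(s)=0$ and
$$\|g_{t,f}(s)\|_\infty=\|f(s)-F_t(s)\|_1,\qquad\langle g_{t,f}(s),f(s)-F_t(s)\rangle=\|f(s)-F_t(s)\|_1^2 .$$

After observing the $t$-th sample, define
$$X_t(f)=\big\langle g_{t,f}(s_t),\,D_{r_t}F_t(s_t')+b_{r_t}-F_t(s_t)\big\rangle .$$
Then $|X_t(f)|\le B:=15R^2$ and $\sum_fw_t(f)X_t(f)=0$. Update $w_{t+1}\propto w_te^{\eta X_t}$ with $\eta=B^{-1}\sqrt{2\log|\mathcal N|/n}$. The output is the rectification of $n^{-1}\sum_tF_t$.

**Analysis.** By Hoeffding's lemma, each normalizing constant is at most $e^{\eta^2B^2/2}$. Since $w_{n+1}(f^\circ)\le1$,
$$\frac1n\sum_tX_t(f^\circ)\le\epsilon_n:=B\sqrt{2\log|\mathcal N|/n}.$$

Write $d_t=\|f^\circ-F_t\|_W$, and decompose
$$\mathcal TF_t-F_t=(I-T)(f^\circ-F_t)-(I-T)(f^\circ-F^\pi).$$
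By Lemma 1(a) and Cauchy–Schwarz, the conditional mean of $X_t(f^\circ)$ is at least $(1-\gamma)d_t^2-(1+\gamma)\varepsilon_0d_t$.

With $\bar d^2=n^{-1}\sum_t\mathbb Ed_t^2$, it follows that $\bar d^2\le H(1+\gamma)\varepsilon_0\bar d+H\epsilon_n$. Hence $\bar d\le H(1+\gamma)\varepsilon_0+\sqrt{H\epsilon_n}$. Using $H(1+\gamma)+1=2H$, convexity and Lemma 1(c), we conclude that
$$\mathbb E\|\hat F-F^\pi\|_W\le2H\varepsilon_0+2\iota+\sqrt{H\epsilon_n}.$$
Take $K=\lceil12H^2/\varepsilon\rceil$ and $n$ large enough that $H\epsilon_n\le\varepsilon^2/4$. ∎

## Appendix D Proofs in Section 5

### D.1 Proof of Theorem 4

**Step 1: the TD matrix is nearly block diagonal.** Write $\Phi_t=\Phi(s_t)$ and $\Phi_t'=\Phi(s_t')$. By (1) and the choice of $Z_t$,
$$\begin{aligned}
\langle S_t,\Lambda_t-\Lambda_{t-1}\rangle&=\beta\langle\Phi_t,S_t\Phi_t\rangle-\langle Z_t,S_t\Phi_t\rangle+\langle Z_tY(r_t),S_t\Phi_t'\rangle\\
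&\le(2\beta-1)\Psi(S_t\Phi_t)+\sqrt\gamma\,\Psi(S_t\Phi_t').
\end{aligned}$$
Given the past, $S_t$ is fixed and $s_t,s_t'$ have the same law. Since $\Psi\ge0$ and $2\beta\le1-\sqrt\gamma$, the conditional mean is nonpositive.

Apply Lemma 2 to $\Lambda_t$, and again to the centered increments $\Phi_t\Phi_t^\top-J$. With probability at least $1-2/n$, the matrix $\bar A=n^{-1}\sum_tA_t$ satisfies
$$\|\bar A-\beta J\|\le8\sqrt{\ell/n}\le\frac{\beta\lambda}{2\sqrt K}.$$

For every $v$, we have $|v|_\star\le\sqrt K\|v\|$ and $\lambda\|v\|\le|Jv|_\star$. On this event, therefore, $|\bar Av|_\star\ge\frac\beta2|Jv|_\star$, and $\bar A$ is invertible. Minkowski's inequality gives
$$\|F_v\|_W\le\iota\sum_k\|\Sigma^{1/2}v(k)\|\le\frac{\iota|Jv|_\star}{\sqrt\lambda}\le\frac{8H}{\sqrt\lambda}\,\iota|\bar Av|_\star.\tag{8}$$

**Step 2: misspecification and noise.** Write $f_K=F_{\bar\theta}$ and $u=f_K-F^\pi$. Put $U_t=D_{r_t}F^\pi(s_t')+b_{r_t}$ and $\xi_t=U_t-F^\pi(s_t)$. Whenever $\bar A$ is invertible,
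$$\bar A(\hat\theta-\bar\theta)=\underbrace{\frac1n\sum_tZ_t\Pi_K\big[D_{r_t}u(s_t')-u(s_t)\big]}_{M_1}+\underbrace{\frac1n\sum_tZ_t\Pi_K\xi_t}_{M_2}.$$

The column constraint gives $\iota|Z_t\Pi_Kh|_\star\le\|h\|_1$ for every $h$. Thus
$$\mathbb E^{1/2}(\iota|M_1|_\star)^2\le2\|u\|_W\le2(\mathrm{opt}+\iota).$$

The summands of $M_2$ are martingale differences, because $Z_t$ depends only on the past and $s_t$. From $\mathbb E[U_t\mid s_t]=F^\pi(s_t)$ and stationarity,
$$\mathbb E\|\xi_t\|_2^2=\mathbb E\!\int\! F^\pi(1-F^\pi)-\mathbb E\!\int\! U_t(1-U_t)=(1-\gamma)\,\mathbb E\!\int\! F^\pi(1-F^\pi)\le\frac14 .$$
The vector $\Pi_K\xi_t$ has squared Euclidean norm at most $\|\xi_t\|_2^2/\iota$. The spectral constraint then gives
$$\mathbb E(\iota|M_2|_\star)^2\le\iota^2K\,\mathbb E\|M_2\|^2\le\frac H{4n}.$$

**Step 3: conclusion.** The output is valid, so its error is at most $H$ outside the event of Step 1. By (8) and Lemma 1,
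$$\mathbb E^{1/2}\|\hat F-F^\pi\|_W^2\le\frac{8H}{\sqrt\lambda}\Big(2(\mathrm{opt}+\iota)+\frac12\sqrt{\frac Hn}\Big)+\mathrm{opt}+3\iota+H\sqrt{\frac2n}.$$
The stated bound follows from $\lambda\le1\le H$. ∎

### D.2 Proof of Theorem 5

**A nearly linear function with no low-degree part.** By Vandermonde inversion, there is a signed measure $\nu$ on $[-1,1]$ with $\int t^j\,d\nu=\mathbf 1\{j=1\}$ for $0\le j\le k$. Let $C_k$ be its total variation. Choose an integer $R>k$ with $\sqrt{R/3}\ge(\kappa+2)C_k$. On the uniform cube $\{\pm1\}^R$, put
$$v(y)=\sum_iy_i,\qquad u(y)=\int\prod_i(1+ty_i)\,d\nu(t).$$
Each product is a probability density, so $\mathbb E|u|\le C_k$. Hölder's inequality and $\mathbb Ev^4\le3R^2$ give $\mathbb E|v|\ge\sqrt{R/3}$. All Fourier coefficients of $v-u$ of degree at most $k$ vanish.

**The instances.** Let successive states be independent and uniform on $\{\pm1\}^{d-1}$, with $\phi(s)=(1,s)/\sqrt d$. Partition $[0,1)$ into equal intervals $I_a$ indexed by $a\in\{\pm1\}^R$. For a set $A$ of $R$ coordinates, apply Lemma 3 to
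$$g_s=\sum_a(v-u)(a\odot s_A)\,\mathbf 1_{I_a},$$
where $\odot$ is the coordinatewise product. The set $\mathcal G$ does not depend on $d$ or $A$, and $E=g$ because $Pg=0$.

The part of $g$ coming from $v$ lies in $\mathcal V$. Hence
$$\mathrm{opt}\le q\tau C_k+O(q^2),\qquad\|F^\pi-F^b\|_W\ge q\tau(\kappa+1)C_k-O(q^2).$$
Fix $q$ small and put $\varepsilon=q\tau C_k/4$, so that $\|F^\pi-F^b\|_W>\kappa\,\mathrm{opt}+2\varepsilon$.

The null instance $g=0$ has return distribution $F^b$ and $\mathrm{opt}=0$. No output can therefore succeed on both the null instance and instance $A$.

**Counting queries.** The likelihood ratio of one transition under $A$ against the null is $1+\chi_A(s,r)$, with $|\chi_A|\le1$. For each $r$, the Fourier support of $\chi_A(\cdot,r)$ consists of subsets of $A$ with more than $k$ elements. Thus $\chi_A$ and $\chi_{A'}$ are orthogonal under the null whenever $|A\cap A'|\le k$. A greedy choice produces a family of at least $4cd^{k+1}$ such sets, for some $c=c(k,R)>0$.

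Run the algorithm with exact null expectations as answers. By Bessel's inequality, each answer is outside the tolerance for at most $\varsigma^{-2}$ members of the family.

If $M/\varsigma^2<cd^{k+1}$, then for some $A$ all these answers are admissible with probability at least $3/4$. On that instance, let the oracle give the null answer whenever it is admissible. The algorithm then fails with probability at least $2/3-1/4>1/3$, a contradiction. ∎
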